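\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand\RR{\mathbb{R}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\TT{\mathbb{T}}
\newcommand\ii{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\title{Multigrid methods for Toeplitz symbols of convex type:\\ coarse lattices and subdivision schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the sequences of coarse lattices that admit a uniformly convergent Galerkin V-cycle with point Gauss--Seidel smoothing and subdivision grid transfer operators of bounded overlap. The system matrices are banded multilevel Toeplitz matrices on convex domains, in any dimension, whose symbol is comparable to a periodized convex function with one zero and polynomial growth. We show that suitable lattices always exist, and that one sufficiently smooth univariate B-spline mask, applied along directions found by lattice reduction, defines all grid transfer operators. For constant-coefficient diffusion, discretized by multilinear elements or central differences, this gives a V-cycle of linear cost with bounded stencils and a rate independent of the grid size and of the diffusion tensor. For the same discretizations and one strong direction, standard coarsening admits a robust cycle of this kind if and only if that direction is badly approximable. For elliptic symbols we classify the admissible dilation matrices by their characteristic polynomials.
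\end{abstract}

\section{Introduction}

We consider linear systems
\begin{equation}\label{eq:sys}
A\mathbf u=\mathbf b,
\end{equation}
where $A$ is a positive definite $d$-level Toeplitz matrix whose symbol $f$ is a trigonometric polynomial. A multigrid method for \eqref{eq:sys} needs a smoother, coarse grids and grid transfer operators. Translation invariant coarse grids are lattices $\ZZ^d=\Lambda_0\supset\Lambda_1\supset\cdots$, and choosing them amounts to choosing a sequence of dilation matrices. A translation invariant grid transfer operator is one step of a subdivision scheme.

Charina, Donatelli, Romani and Turati \cite{CDRT1} developed this link for $d=1$. Building on the symbol analysis in \cite{ADS,DSS}, they derived approximation properties of multigrid from polynomial generation and stability of subdivision. They proposed anisotropic multivariate problems and general dilation matrices for further study, and treated a family of diagonal $2\times2$ dilation matrices in \cite{CDRT2}. In several variables, one question precedes the choice of the masks: for which coarse lattices do good masks exist at all?

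We answer this question for symbols of \emph{convex type} (Definition \ref{d:convex}). We consider the Galerkin V-cycle with point Gauss--Seidel smoothing on convex domains. The masks may depend on the level, but they must be \emph{local}: on each level, every fine grid point lies in the supports of a bounded number of coarse basis functions. Let $\Gamma_l$ be $2\pi$ times the dual lattice of $\Lambda_l$. Theorem \ref{t:main} states that local masks with a uniformly convergent V-cycle exist if and only if
\begin{equation}\label{eq:intro}
\sup_{l\ge0}\ \frac{\max_{x\in\RR^d}\,\min_{\gamma\in\Gamma_l}f(x+\gamma)}{\min_{\gamma\in\Gamma_{l+1}\setminus\Gamma_0}f(\gamma)}<\infty .
\end{equation}
Theorem \ref{t:uni} constructs such lattices for every symbol of convex type. In that construction each grid transfer operator is a fixed univariate subdivision rule applied along one lattice direction. The constants do not depend on the strength or orientation of the anisotropy. There are three consequences.
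\begin{itemize}
\item Discretize $-\nabla\cdot D\nabla$, with any constant positive definite $D$, by multilinear elements or central differences. Then the mask $\frac18\{1,4,6,4,1\}$ yields a V-cycle whose convergence rate, stencil sizes and cost per unknown are bounded in terms of $d$ alone (Corollary \ref{c:robust}).
\item For $D=aa^T+\varepsilon I$ and standard coarsening, locality and convergence can be achieved uniformly in $\varepsilon$ if and only if the linear form $k\mapsto a\cdot k$ is badly approximable (Corollary \ref{c:dioph}). In the plane this holds at the angles $\pi/6$ and $\pi/8$. It fails at $\pi/4$ and at almost every angle.
\item For elliptic symbols, the lattices $M^l\ZZ^d$ satisfy \eqref{eq:intro} if and only if the geometric mean of the moduli of the roots is the same for all irreducible factors of the characteristic polynomial of $M$ (Corollary \ref{c:dil}).
\end{itemize}

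For anisotropy aligned with the grid, uniform V-cycle convergence with line smoothers or semicoarsening is well established \cite{Stevenson,WCXX}. Fischer and Huckle \cite{FH} studied anisotropic two-level Toeplitz systems, including directions other than the axes. For non-aligned planar grids, Yu, Xu and Zikatanov \cite{YXZ} proved uniform convergence of a two-level method with a block smoother and left the multilevel case open. Conditional coarsening \cite{Diskin} and algebraic methods \cite{BBKL,Schroder} perform well in experiments. The authors of \cite{BBKL} point out that fast convergence has generally required a large overlap of the coarse basis functions, and hence fill-in. This is the reason for our locality requirement.

Several of our tools come from elsewhere. Fehrenbach and Mirebeau \cite{FM} used lattice reduction adapted to a diffusion tensor to design discretizations. Here the discretization is given, and reduction is applied at every scale to the sublevel sets of its symbol. Subdivision with varying shears appears in \cite{KS}. The link between bounded families of lattices and bad approximability is due to Dani \cite{Dani}. Our convergence proof uses subspace correction theory \cite{Xu} with direct and inverse estimates, as in \cite{DK}.

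Section \ref{sec:back} fixes the notation. In section \ref{sec:conv} we prove the characterization, by way of general sufficient conditions on the masks. In section \ref{sec:uni} we construct lattices and grid transfer operators from univariate schemes. Section \ref{sec:ex} contains the examples, and section \ref{sec:concl} discusses the scope of the results.

\section{Background and notation}\label{sec:back}

Sequences on subsets of $\ZZ^d$ are extended by zero. We write $\|u\|$ and $\langle u,w\rangle$ for the norm and inner product of $\ell^2(\ZZ^d)$, and set $\hat u(x)=\sum_\alpha u(\alpha)e^{-\ii\alpha\cdot x}$ and $\Delta_hu=u(\cdot+h)-u$. Integrals over $\TT^d=\RR^d/2\pi\ZZ^d$ are taken with the measure of total mass one.

\subsection{Symbols of convex type}

\begin{definition}\label{d:convex}
Let $m,\kappa\ge1$. A real even trigonometric polynomial $f$ with at most $\kappa$ nonzero Fourier coefficients is of \emph{convex type}, $f\in\mathcal C(m,\kappa)$, if there is an even convex function $F\colon\RR^d\to[0,\infty)$, vanishing exactly at $0$, such that
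\[
F(\lambda x)\le\kappa\lambda^mF(x)\quad(\lambda\ge1),\qquad
\kappa^{-1}F_0\le f\le\kappa F_0,
\]
where $F_0(x)=\min_{k\in\ZZ^d}F(x+2\pi k)$.
\end{definition}

No bound is imposed on the eccentricity of the convex bodies $K_t=\{F\le t\}$, $t>0$. Let $|\cdot|_t$ be the norm with unit ball $K_t$, and let $|v|_t^*=\max_{x\in K_t}|v\cdot x|$ be its dual. Convexity and the growth condition give, for $\lambda\ge1$,
\begin{equation}\label{eq:scale}
(\lambda/\kappa)^{1/m}K_t\subset K_{\lambda t}\subset\lambda K_t,
\end{equation}
and
\begin{equation}\label{eq:Fnorm}
\begin{aligned}
\kappa^{-1}|x|_t^m&\le F(x)/t\le|x|_t &&\text{if }|x|_t\le1,\\
|x|_t&\le F(x)/t\le\kappa|x|_t^m &&\text{if }|x|_t\ge1.
\end{aligned}
\end{equation}

We put $\langle u,w\rangle_A=\int_{\TT^d}f\,\hat u\,\overline{\hat w}$ and $\|u\|_A^2=\langle u,u\rangle_A$. A \emph{convex grid} $\Omega$ is the intersection of $\ZZ^d$ with a bounded convex set. The matrix $A=T_\Omega(f)$ in \eqref{eq:sys} represents $\langle\cdot,\cdot\rangle_A$ on the real sequences supported in $\Omega$.

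\subsection{Lattices}

All lattices have full rank. Put $\chi=\sqrt d\,2^{d(d-1)/4}$.

\begin{lemma}\label{l:red}
Let $|\cdot|$ and $|\cdot|^*$ be dual norms on $\RR^d$, let $\Lambda$ be a lattice, and let $\Gamma=\{\gamma:\gamma\cdot\Lambda\subset2\pi\ZZ\}$. Then $\Lambda$ has a basis $b_1,\dots,b_d$, called \emph{reduced}, whose dual basis $b_1',\dots,b_d'$ satisfies $|b_i|^*|b_i'|\le\chi$. For such a basis,
\begin{equation}\label{eq:round}
\min_{\gamma\in\Gamma}|x+\gamma|\le\chi\sum_{i=1}^d\frac{\dist(b_i\cdot x,2\pi\ZZ)}{|b_i|^*}.
\end{equation}
Moreover,
\begin{equation}\label{eq:transfer}
\pi\le\Big(\min_{v\in\Lambda\setminus\{0\}}|v|^*\Big)\Big(\max_x\min_{\gamma\in\Gamma}|x+\gamma|\Big)\le\pi d\chi .
\end{equation}
\end{lemma}

\begin{proof}
For a Euclidean norm there is a basis whose lengths have product at most $2^{d(d-1)/4}\det\Lambda$, see \cite{LLL}. Cramer's rule and Hadamard's inequality then give $|b_i|^*|b_i'|\le2^{d(d-1)/4}$. By John's theorem, a general norm costs a factor $\sqrt d$. Rounding the coefficients in $x=\sum_i(b_i\cdot x)b_i'$ gives \eqref{eq:round} and the upper bound in \eqref{eq:transfer}. For the lower bound, take $x$ with $v\cdot x=\pi$ and note that $|v\cdot(x+\gamma)|\ge\pi$ for all $\gamma\in\Gamma$.
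\end{proof}

\subsection{Subdivision and the V-cycle}

A \emph{chain} is a strictly decreasing sequence of lattices $\ZZ^d=\Lambda_0\supset\Lambda_1\supset\cdots$. We set
\[
g_l=[\Lambda_l:\Lambda_{l+1}],\qquad N_l=[\Lambda_0:\Lambda_l]\ge2^l,\qquad
\Gamma_l=\{\gamma:\gamma\cdot\Lambda_l\subset2\pi\ZZ\}.
\]
A \emph{hierarchy} is a chain together with nonzero, real, finitely supported \emph{masks} $\mathbf p_l$ on $\Lambda_l$. The normalized symbol $p_l=\hat{\mathbf p}_l/g_l$ is $\Gamma_l$-periodic. The subdivision operator
\[
(S_lc)(\alpha)=\sum_{\alpha'\in\Lambda_{l+1}}\mathbf p_l(\alpha-\alpha')c(\alpha'),\qquad\alpha\in\Lambda_l,
\]
maps sequences on $\Lambda_{l+1}$ to sequences on $\Lambda_l$. The basis functions of level $l$ are the shifts $\varphi_l(\cdot-\alpha)$, $\alpha\in\Lambda_l$, where $\varphi_0$ is the unit sequence at $0$ and
\[
\varphi_l=\mathbf p_0*\dots*\mathbf p_{l-1},\qquad\hat\varphi_l=N_l\Phi_l,\qquad\Phi_l=p_0\cdots p_{l-1}.
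\]
The support of $\varphi_l$ lies in $Z_l=\supp\mathbf p_0+\dots+\supp\mathbf p_{l-1}$, with $Z_0=\{0\}$.

On a convex grid $\Omega$ we use the coarse grids $\Omega_l=\{\alpha\in\Lambda_l:\alpha+Z_l\subset\Omega\}$. Then $S_l$ restricts to a grid transfer operator $P_l\colon\RR^{\Omega_{l+1}}\to\RR^{\Omega_l}$. The Galerkin matrices are $A_0=A$ and $A_{l+1}=P_l^TA_lP_l$. The \emph{V-cycle} visits finitely many levels. On each of them it performs one point Gauss--Seidel sweep on the way down and one on the way up, in any ordering of the unknowns. We denote its iteration matrix by $E$.

\begin{definition}
A hierarchy is \emph{$L$-local} if, for every $l$, the set $Z_l$ has at most $L$ points in each coset of $\Lambda_l$. It has \emph{rate} $q$ if, on every convex grid, the V-cycle with a suitable number of levels satisfies $\|E\|_A\le q$. It is \emph{locally optimal} if there are constants $L$, $C$ and $q<1$ such that it is $L$-local, has rate $q$, all $A_l$ and $P_l$ have at most $C$ nonzero entries per row, and $\sum_l\#\Omega_l\le C\,\#\Omega$ for every convex grid.
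\end{definition}

For a locally optimal hierarchy, one cycle costs $O(\#\Omega)$ operations. In our constructions the cycle uses all levels with $\Omega_l\neq\emptyset$.

A Gauss--Seidel update at $\alpha\in\Omega_l$ removes from the error its $A$-orthogonal projection onto $\varphi_l(\cdot-\alpha)$. We can therefore use the following standard lemma, cf.\ \cite{Xu}.

\begin{lemma}\label{l:ssc}
Let $\psi_1,\dots,\psi_n\in\RR^\Omega$ with $\|\psi_i\|_A=1$. Define $E\colon e_0\mapsto e_n$ by $e_i=e_{i-1}-y_i\psi_i$, $y_i=\langle e_{i-1},\psi_i\rangle_A$. Let $\mathcal G$ be the lower triangular part, including the diagonal, of the matrix $(\langle\psi_k,\psi_i\rangle_A)_{i,k}$.
\begin{enumerate}
\item[(i)] If every $u\in\RR^\Omega$ can be written as $\sum c_i\psi_i$ with $\|c\|^2\le K\|u\|_A^2$, then $\|E\|_A^2\le1-(K\|\mathcal G\|_2^2)^{-1}$.
\item[(ii)] If $\|E\|_A\le q<1$, then such representations exist with $K=(1-q)^{-2}$.
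\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|e_0\|_A^2-\|e_n\|_A^2=\|y\|^2$ and $\langle e_0,\psi_i\rangle_A=(\mathcal Gy)_i$. For $e_0=u=\sum c_i\psi_i$ this gives $\|u\|_A^2=c^T\mathcal Gy\le\sqrt K\|u\|_A\|\mathcal G\|_2\|y\|$, which proves (i). For (ii), write $u=\sum_{k\ge0}(E^ku-E^{k+1}u)$. The $k$-th term has a coefficient vector of norm at most $q^k\|u\|_A$.
\end{proof}

\section{Properties of the V-cycle, coarse lattices and subdivision}\label{sec:conv}

Fix $f\in\mathcal C(m,\kappa)$ and a corresponding function $F$. For a chain, define
\[
\rho_l=\max_x\min_{\gamma\in\Gamma_l}F(x+\gamma),\qquad
\sigma_{l+1}=\min_{\gamma\in\Gamma_{l+1}\setminus\Gamma_0}F(\gamma),\qquad l\ge0.
\]
Both sequences are positive and nonincreasing. Replacing $F$ by $f$ changes them by at most a factor $\kappa$. Hence \eqref{eq:intro} says that, for some $\Theta\ge1$,
\begin{equation}\label{eq:crit}
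\rho_l\le\Theta\,\sigma_{l+1}\qquad\text{for all }l\ge0.
\end{equation}

\begin{theorem}\label{t:main}
Let $f\in\mathcal C(m,\kappa)$ and let $(\Lambda_l)$ be a chain.
\begin{enumerate}
\item[(i)] If some masks make it an $L$-local hierarchy with rate $q<1$, then \eqref{eq:crit} holds with $\Theta$ depending only on $d,m,\kappa,L,q$.
\item[(ii)] If \eqref{eq:crit} holds, then there are nonnegative masks that make it a locally optimal hierarchy, with constants depending only on $d,m,\kappa,\Theta$.
\end{enumerate}
\end{theorem}

For $d=1$ we have $\rho_l=F(\pi/N_l)$ and $\sigma_{l+1}=F(2\pi/N_{l+1})$, so \eqref{eq:crit} only says that the arities $g_l$ are bounded. For $d\ge2$ it also restricts the shape of the lattices.

\subsection{Necessity of the lattice condition}

The first lemma shows that a short lattice vector forces local basis functions to have high energy.

\begin{lemma}\label{l:ray}
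Let $\varphi\in\ell^2(\ZZ^d)$ have at most $L$ nonzero entries in each coset of a lattice $\Lambda\subset\ZZ^d$. Suppose that $|v|_t^*\le R$ for some $v\in\Lambda\setminus\{0\}$ and $R\ge1$. Then $\|\varphi\|_A^2\ge c\,t\,\|\varphi\|^2$, with $c>0$ depending only on $m,\kappa,L,R$.
\end{lemma}

\begin{proof}
For each $\alpha$, one of $\varphi(\alpha),\varphi(\alpha+v),\dots,\varphi(\alpha+Lv)$ vanishes. Hence $|\varphi(\alpha)|\le\sum_{k=0}^{L-1}|\Delta_v\varphi(\alpha+kv)|$ and $\|\varphi\|\le L\|\Delta_v\varphi\|$. Put $\tau=t/(\kappa(2LR)^m)$. By \eqref{eq:scale}, $|v|_\tau^*\le1/(2L)$. Distinguishing the cases $F_0(x)\le\tau$ and $F_0(x)>\tau$, we get
\[
|e^{\ii v\cdot x}-1|^2\le\frac1{4L^2}+\frac{4\kappa f(x)}\tau .
\]
Integration against $|\hat\varphi|^2$ gives $\frac3{4L^2}\|\varphi\|^2\le\frac{4\kappa}\tau\|\varphi\|_A^2$.
\end{proof}

\begin{lemma}\label{l:vol}
For every chain and $k\ge1$, we have $\sigma_{l+k}\le\min\{1,4\cdot2^{-k/d}\}\,\rho_l$.
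\end{lemma}

\begin{proof}
The group $\Gamma_{l+k}/\Gamma_l$ has at least $2^k$ classes, and each has a representative in $K_{\rho_l}$. Thus $\sigma_{l+k}\le\rho_l$. By comparing volumes, two of these representatives are at distance at most $4\cdot2^{-k/d}$ in the norm $|\cdot|_{\rho_l}$. If this number is at most one, apply \eqref{eq:Fnorm} to their difference.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main} (i)]
Constants here depend only on $d,m,\kappa,L,q$. Each basis function is used twice in the cycle. By Lemma \ref{l:ssc} (ii) on a large cube, every finitely supported $u$ is a finite sum
\[
u=\sum_{i}\sum_{\alpha\in\Lambda_i}c_{i,\alpha}\frac{\varphi_i(\cdot-\alpha)}{\|\varphi_i\|_A},\qquad
\sum_{i,\alpha}|c_{i,\alpha}|^2\le\frac{2\|u\|_A^2}{(1-q)^2}.
\]
This extends to complex $u$ by taking real and imaginary parts. By \eqref{eq:transfer}, $\Lambda_i$ contains a vector $v\ne0$ with $|v|^*_{\rho_i}\le\pi d\chi$, so Lemma \ref{l:ray} gives $\|\varphi_i\|_A^2\ge c\rho_i\|\varphi_i\|^2$. By locality, $\sum_{\alpha\in\Lambda_i}|\langle\varphi_i(\cdot-\alpha),w\rangle|^2\le L\|\varphi_i\|^2\|w\|^2$ for $w\in\ell^2(\ZZ^d)$. If $w$ is orthogonal to all basis functions of level $l+1$, then it is orthogonal to all coarser ones, and therefore
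\begin{equation}\label{eq:dual}
|\langle u,w\rangle|^2\le C\|u\|_A^2\|w\|^2\sum_{i=0}^l\rho_i^{-1}.
\end{equation}
By density, \eqref{eq:dual} holds for $u=w$.

Choose $\gamma\in\Gamma_{l+1}\setminus\Gamma_0$ with $F(\gamma)=\sigma_{l+1}$. For $x$ in a small ball about $0$, set
\[
\hat w(x)=\overline{\Phi_{l+1}(x+\gamma)},\qquad\hat w(x+\gamma)=-\overline{\Phi_{l+1}(x)},
\]
and let $\hat w=0$ elsewhere on $\TT^d$. Then $w\neq0$, since $\Phi_{l+1}$ is a nonzero trigonometric polynomial. It has the required orthogonality because $e^{\ii\alpha\cdot\gamma}=1$ for $\alpha\in\Lambda_{l+1}$. If the ball is small enough, $\|w\|_A^2\le2\kappa\sigma_{l+1}\|w\|^2$. So \eqref{eq:dual} yields
\[
\sum_{i=0}^l\frac{\sigma_{l+1}}{\rho_i}\ge c_0>0.
\]
By Lemma \ref{l:vol}, there is $k=k(c_0,d)$ such that the terms with $i\le l-k$ contribute at most $c_0/2$. There are at most $k$ other terms, each at most $\sigma_{l+1}/\rho_l$. Hence \eqref{eq:crit} holds with $\Theta=2k/c_0$.
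\end{proof}

\subsection{Sufficient conditions on the masks}

We group the levels into stages. Let $0=l_0\le l_1\le\cdots$ be integers tending to infinity. \emph{Stage} $j$ consists of the levels $l_j\le l<l_{j+1}$ and may be empty. The subscript $[j]$ stands for $l_j$, and
\[
Q_j=\prod_{l_j\le l<l_{j+1}}p_l,\qquad\text{so that}\qquad\Phi_{[j+1]}=Q_j\Phi_{[j]}.
\]
Given $t_0>0$ and $\beta>1$, we put $t_j=\beta^{-j}t_0$. We abbreviate $|\cdot|_{t_j}$ and $|\cdot|_{t_j}^*$ to $|\cdot|_j$ and $|\cdot|_j^*$, and write $\dist_j$ for the distance in $|\cdot|_j$. With $\eta=(\kappa/\beta)^{1/m}$, \eqref{eq:scale} gives
\begin{equation}\label{eq:eta}
\beta^{-1}|x|_{j+1}\le|x|_j\le\eta|x|_{j+1},\qquad
\beta^{-1}|v|_j^*\le|v|_{j+1}^*\le\eta|v|_j^*.
\end{equation}

\begin{theorem}\label{t:suff}
Let $f\in\mathcal C(m,\kappa)$, $r>m$ and $R,B\ge1$. There is $\beta_0=\beta_0(m,\kappa,r,R,B)$ with the following property. Suppose that $\beta\ge\beta_0$, $H\ge2$, and that for all $j\ge0$:
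\begin{enumerate}
\item[(H1)] $\dist_j(x,\Gamma_{[j]})\le R$ for all $x\in\RR^d$.
\item[(H2)] If $|x|_{j+1}\le R$, then $|Q_j(x)|\le1+B|x|_{j+1}$ and
\[
\sum_{0\neq\omega\in\Gamma_{[j+1]}/\Gamma_{[j]}}|Q_j(x+\omega)|^2\big(1+\dist_{j+1}(x+\omega,\Gamma_{[j]})\big)^r\le B|x|_{j+1}^r.
\]
\item[(H3)] $N_{[j+1]}\le HN_{[j]}$, and each mask of stage $j$ satisfies $p_l(0)=1$, $\sum_\alpha|\mathbf p_l(\alpha)|\le H$, and $|v|_{j+1}^*\le H$ for $v\in\supp\mathbf p_l$.
\end{enumerate}
Then the hierarchy is locally optimal, with constants depending only on $d$, $m$, $\kappa$, $r$, $R$, $B$, $\beta$, $H$.
\end{theorem}

Note that $\beta_0$ does not depend on $H$. In the applications, $R$ and $B$ are independent of $\beta$, while $H$ depends on it.

\begin{proof}
The proof has five steps. The first bounds the energy of the coarse basis functions and determines $\beta_0$. The second treats locality and cost. The last three verify the hypotheses of Lemma \ref{l:ssc} (i).

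\smallskip
\noindent\emph{1.\ step: energy bounds.} Fix $\theta_0\in(1,2]$ with $m\theta_0<r$, and put
\[
C_1=e^{4BR},\qquad C_2=2\kappa^2C_1(1+2BC_1),\qquad
\delta=\beta^{\theta_0}\eta^r=\kappa^{r/m}\beta^{\theta_0-r/m}.
\]
Choose $\beta_0$ so that $\beta\ge\beta_0$ implies $\eta\le\frac12$ and $\delta\le1/(4BC_1)$. For $0\le\theta\le\theta_0$, with the convention $0^0=1$, define the $\Gamma_{[j]}$-periodic functions
\[
W_j(x)=\sum_{\gamma\in\Gamma_{[j]}/\Gamma_0}|\Phi_{[j]}(x+\gamma)|^2F_0(x+\gamma)^\theta .
\]
They satisfy $W_0=F_0^\theta$ and
\begin{equation}\label{eq:rec}
W_{j+1}(x)=\sum_{\omega\in\Gamma_{[j+1]}/\Gamma_{[j]}}|Q_j(x+\omega)|^2W_j(x+\omega).
\end{equation}
We show by induction that
\begin{equation}\label{eq:ind}
W_j(y)\le C_1F(y)^\theta+C_2t_j^\theta|y|_j^r\qquad\text{for all }y\in\RR^d.
\end{equation}
This is clear for $j=0$. Assume it for all $i<j$, and first let $|x|_j\le R$. Then $|x|_{i+1}\le2^{i+1-j}R$ for $i<j$. By (H2), the product of $|Q_i(x)|^2$ over any subset of $\{0,\dots,j-1\}$ is at most $C_1$. Expanding repeatedly the term $\omega=0$ in \eqref{eq:rec}, we obtain
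\begin{equation}\label{eq:unroll}
W_j(x)\le C_1F(x)^\theta+C_1\sum_{i<j}\ \sum_{0\neq\omega\in\Gamma_{[i+1]}/\Gamma_{[i]}}|Q_i(x+\omega)|^2W_i(x+\omega).
\end{equation}
By \eqref{eq:eta}, $t_i^\theta|y|_i^r\le\delta\,t_{i+1}^\theta|y|_{i+1}^r$. Hence \eqref{eq:Fnorm} and the induction hypothesis give
\[
W_i(y)\le(\kappa^2C_1+\delta C_2)\,t_{i+1}^\theta(1+|y|_{i+1})^r .
\]
Apply this to the point $y\in x+\omega+\Gamma_{[i]}$ of least norm $|y|_{i+1}$. By (H2), the inner sum in \eqref{eq:unroll} is at most
\[
B(\kappa^2C_1+\delta C_2)\,t_{i+1}^\theta|x|_{i+1}^r\le B(\kappa^2C_1+\delta C_2)\,\delta^{j-i-1}t_j^\theta|x|_j^r .
\]
Our choices ensure that $2BC_1(\kappa^2C_1+\delta C_2)\le C_2-\kappa^2C_1$. Thus
\[
W_j(x)\le C_1F(x)^\theta+(C_2-\kappa^2C_1)\,t_j^\theta|x|_j^r\qquad(|x|_j\le R).
\]
If $|y|_j>R$, use (H1) to choose $x\in y+\Gamma_{[j]}$ with $|x|_j\le R$. Then $W_j(y)=W_j(x)$ and $F(x)^\theta\le\kappa^2t_j^\theta|y|_j^r$. This completes the proof of \eqref{eq:ind}.

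From now on, $c$ and $C$ are positive constants with the dependence stated in the theorem. By periodicity, (H1) and \eqref{eq:ind},
\begin{equation}\label{eq:W}
W_j\le Ct_j^\theta .
\end{equation}
Let $l$ belong to stage $j$ and $w=\sum_{\alpha\in\Lambda_l}z(\alpha)\varphi_l(\cdot-\alpha)$. Then
\begin{equation}\label{eq:bern}
\int_{\TT^d}f^\theta|\hat w|^2\le C\,t_j^\theta N_l\|z\|^2,\qquad0\le\theta\le\theta_0 .
\end{equation}
For $l=l_j$ this follows from $\hat w=N_l\Phi_l\hat z$ and \eqref{eq:W}, by averaging over the shifts in $\Gamma_l/\Gamma_0$. It extends to the other levels of the stage, because a stage has at most $\log_2H$ levels and $\|S_l\|\le H$.

\smallskip
\noindent\emph{2.\ step: locality and cost.} By (H3), \eqref{eq:eta} and a geometric series,
\begin{equation}\label{eq:supp}
|v|_j^*\le C\quad(v\in Z_l,\ l\le l_{j+1}),\qquad
|\Phi_{[j]}(x)-1|\le C|x|_j\quad(|x|_j\le1).
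\end{equation}
For the second bound we used $|p_l(x)-1|\le H^2|x|_{i+1}$ for $l$ in stage $i$.

Let $l$ belong to stage $j$. By (H1) and \eqref{eq:transfer}, nonzero vectors of $\Lambda_l$ satisfy $|v|_j^*\ge\pi/R$. So a $|\cdot|_j^*$-ball of bounded radius contains boundedly many points of $\Lambda_l$. This proves $L$-locality and bounds the number of entries per row of $P_l$. It does the same for $A_l$, whose stencil lies in at most $\kappa$ translates of $Z_l-Z_l$.

The entries of $\varphi_l$ sum to $N_l$, whence $N_l^2\le\#Z_l\,\|\varphi_l\|^2$. Also $\#Z_l\le LN_l$, and $\|\varphi_l\|^2\le CN_l$ by \eqref{eq:bern}. Therefore $\#Z_l\ge cN_l$ and $\|\varphi_l\|^2\ge cN_l$. Locality gives $\#\Omega_l\,\#Z_l\le L\,\#\Omega$, so $\#\Omega_l\le C2^{-l}\#\Omega$. In particular, $\Omega_l$ is empty for large $l$.

\smallskip
\noindent\emph{3.\ step: the Gram matrix.} If stage $j$ is not empty, (H2) at $x=0$ shows that $Q_j$ has a zero, while $Q_j(0)=1$. Hence the support of some mask of the stage contains a vector $v\ne0$. The vector $(N_{[j+1]}/N_{[j]})v$ lies in $\Lambda_{[j+1]}$ and has $|\cdot|^*_{j+1}$-norm at most $H^2$. Lemma \ref{l:ray} and \eqref{eq:bern} now give, for $l$ in stage $j$,
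\begin{equation}\label{eq:diag}
c\,t_jN_l\le\|\varphi_l\|_A^2\le C\,t_jN_l .
\end{equation}

List the basis functions, normalized in $\|\cdot\|_A$, in the order of the descending half of the cycle. Their Gram matrix has one block for each pair of levels. Combine \eqref{eq:bern} and \eqref{eq:diag} with
\[
|\langle w,w'\rangle_A|^2\le\int_{\TT^d}f^{2-\theta_0}|\hat w|^2\ \int_{\TT^d}f^{\theta_0}|\hat w'|^2 .
\]
This shows that a block coupling levels in stages $j\le j'$ has norm at most $C\beta^{-(\theta_0-1)(j'-j)/2}$. A diagonal block has boundedly many entries per row and column, each of modulus at most one, so its lower triangular part has bounded norm. Hence $\|\mathcal G\|_2\le C$.

\smallskip
\noindent\emph{4.\ step: a decomposition on $\ZZ^d$.} Let $u\in\RR^\Omega$ and put
\[
\epsilon_j(x)=\min\{1,\dist_j(x,\Gamma_0)^r\},\qquad\mathcal E_j=\int_{\TT^d}\epsilon_j|\hat u|^2 .
\]
If $F_0(x)\le t_j$, then $\epsilon_j(x)\le(\kappa F_0(x)/t_j)^{r/m}$ by \eqref{eq:Fnorm}. Since $r>m$, summing separately over $t_j<F_0(x)$ and $t_j\ge F_0(x)$ gives $\sum_jt_j\epsilon_j\le CF_0$. Thus
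\begin{equation}\label{eq:sumE}
\sum_jt_j\mathcal E_j\le C\|u\|_A^2 .
\end{equation}

Let $n=\lceil r/2\rceil$, and let $\zeta_j$ be the real sequence with transform
\[
\Psi_j=\Phi_{[j]}\sum_{k=0}^{n-1}\big(1-\Phi_{[j]}^2\big)^k,\qquad\text{so that}\qquad1-\Psi_j\Phi_{[j]}=\big(1-\Phi_{[j]}^2\big)^n .
\]
By \eqref{eq:W} with $\theta=0$, we have $\sum_{\gamma\in\Gamma_{[j]}/\Gamma_0}|\Phi_{[j]}(x+\gamma)|^2\le C$, and hence $|\Psi_j|\le C|\Phi_{[j]}|$. Let $u_j$ be the restriction of $\zeta_j*u$ to $\Lambda_{[j]}$. Then $u_0=u$ and
\[
N_{[j]}\hat u_j(x)=\sum_{\gamma\in\Gamma_{[j]}/\Gamma_0}(\Psi_j\hat u)(x+\gamma).
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:qi}
N_{[j]}\|u_j\|^2\le C\|u\|^2 .
\end{equation}
Put $\mathcal S_j=S_{l_j}\cdots S_{l_{j+1}-1}$ and $v_j=u_j-\mathcal S_ju_{j+1}$. Then
\[
N_{[j]}\hat v_j(x)=\sum_{\gamma\in\Gamma_{[j+1]}/\Gamma_0}(D_\gamma\hat u)(x+\gamma),
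\]
where
\[
D_\gamma(y)=\mathbf 1_{\Gamma_{[j]}}(\gamma)\Psi_j(y)-Q_j(y-\gamma)\Psi_{j+1}(y).
\]
We claim that $|D_\gamma|^2\le C|\Phi_{[j]}|^2\epsilon_j$. Since $|D_\gamma|\le C|\Phi_{[j]}|$ everywhere and all these functions are $\Gamma_0$-periodic, it suffices to consider $|y|_j\le c$ with $c$ small. There $|y|_{j+1}\le1$, and $|\Phi_{[j]}(y)|\ge\frac12$ by \eqref{eq:supp}. If $\gamma\notin\Gamma_{[j]}$, the claim follows from $|Q_j(y-\gamma)|^2\le B|y|_{j+1}^r$. If $\gamma\in\Gamma_{[j]}$, it follows from \eqref{eq:supp} and
\[
\Phi_{[j]}D_\gamma=\big(1-\Phi_{[j+1]}^2\big)^n-\big(1-\Phi_{[j]}^2\big)^n .
\]
The claim, the Cauchy--Schwarz inequality and $N_{[j+1]}\le HN_{[j]}$ yield
\begin{equation}\label{eq:vj}
N_{[j]}\|v_j\|^2\le C\mathcal E_j .
\end{equation}

\smallskip
\noindent\emph{5.\ step: the boundary.} Let $\tilde u_j$ be the restriction of $u_j$ to $\Omega_{[j]}$. We show that
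\begin{equation}\label{eq:bd}
N_{[j]}\|u_j-\tilde u_j\|^2\le C\mathcal E_j .
\end{equation}
By \eqref{eq:supp}, the set $U=\{h\in\ZZ^d:|h|_j^*\le C_3\}$ contains $Z_{[j]}+\supp\zeta_j$ for a suitable constant $C_3$. Put $\partial_j=\{\alpha\in\Omega:\alpha+U\not\subset\Omega\}$. The values of $u_j$ outside $\Omega_{[j]}$ depend only on the values of $u$ on $\partial_j$. By \eqref{eq:qi}, applied to $\mathbf 1_{\partial_j}u$, the left side of \eqref{eq:bd} is at most $C\sum_{\alpha\in\partial_j}|u(\alpha)|^2$.

Let $\alpha\in\partial_j$, and choose $h_0\in U$ with $\alpha+h_0\notin\Omega$. By convexity, for each $h\in U$ at least one of $\alpha+h_0\pm h$ lies outside $\Omega$. So at least $\#U/2$ vectors $h'\in U+U$ satisfy $\alpha+h'\notin\Omega$. For these, convexity also gives $\alpha+kh'\notin\Omega$ for all $k\ge1$, and hence $|u(\alpha)|=|\Delta_{h'}^nu(\alpha)|$. Therefore
\[
\sum_{\alpha\in\partial_j}|u(\alpha)|^2\le\frac2{\#U}\sum_{h\in U+U}\|\Delta_h^nu\|^2 .
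\]
A maximal $C_3$-separated subset of $U+U$ has at most $5^d$ points, so $\#(U+U)\le5^d\#U$. Moreover, $|e^{\ii h\cdot x}-1|^{2n}\le C\epsilon_j(x)$ for $h\in U+U$. This proves \eqref{eq:bd}.

The sequence $\tilde v_j=\tilde u_j-\mathcal S_j\tilde u_{j+1}$ is supported in $\Omega_{[j]}$. It vanishes for empty stages and for large $j$. By telescoping and by \eqref{eq:sumE}, \eqref{eq:vj} and \eqref{eq:bd},
\[
u=\sum_j\sum_{\alpha\in\Omega_{[j]}}\tilde v_j(\alpha)\varphi_{[j]}(\cdot-\alpha),\qquad
\sum_jt_jN_{[j]}\|\tilde v_j\|^2\le C\|u\|_A^2 .
\]
In view of \eqref{eq:diag}, Lemma \ref{l:ssc} (i) shows that the descending half of the cycle is a uniform contraction. The ascending half does not increase $\|\cdot\|_A$.
\end{proof}

\subsection{Sufficiency of the lattice condition}

\begin{proof}[Proof of Theorem \ref{t:main} (ii)]
We apply Theorem \ref{t:suff} with $r=2m$, $R=1$, $B=1+(3\Theta)^r$ and $\beta=\beta_0$.

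\smallskip
\noindent\emph{1.\ step: the stages.} By \eqref{eq:crit} and Lemma \ref{l:vol}, $\rho_l\to0$. Put $t_0=\rho_0$, and let $l_j$ be the least $l$ with $\rho_l\le t_j$. Then (H1) holds. If $l_j\ge1$, then $\sigma_{l_j}\ge\rho_{l_j-1}/\Theta>t_j/\Theta$. So, by \eqref{eq:Fnorm},
\begin{equation}\label{eq:sep}
|\gamma|_j\ge1/\Theta\qquad\text{for }\gamma\in\Gamma_{[j]}\setminus\Gamma_0 .
\end{equation}
The classes of $\Gamma_{[j+1]}/\Gamma_{[j]}$ have representatives with $|\omega|_{j+1}\le\beta$. These are $1/\Theta$-separated by \eqref{eq:sep}, so there are at most $H_0=(1+2\beta\Theta)^d$ of them.

\smallskip
\noindent\emph{2.\ step: the masks.} For $l$ in stage $j$, take a basis $(b_i)$ of $\Lambda_l$ that is reduced for $|\cdot|_{j+1}^*$. Put $I=\{i:|b_i|_{j+1}^*\le8\pi d\chi\Theta\}$ and
\[
\tilde p_l(x)=\prod_{i\in I}\Big|\frac1{g_l}\sum_{k=0}^{g_l-1}e^{\ii k\,b_i\cdot x}\Big|^2,\qquad p_l=\tilde p_l^{\,n},
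\]
with an integer $n>r/2$ chosen below. These masks are nonnegative and satisfy (H3) with $H$ depending only on $d,\Theta,\beta,n$. Also $0\le Q_j\le1$.

Suppose that $\dist_{j+1}(y,\Gamma_l)\ge1/(4\Theta)$. The indices outside $I$ contribute at most $1/(8\Theta)$ to the right side of \eqref{eq:round}, and $|b_i|_{j+1}^*\ge\pi/\beta$ by (H1), \eqref{eq:transfer} and \eqref{eq:eta}. Hence some $i\in I$ satisfies
\[
\dist(b_i\cdot y,2\pi\ZZ)\ge\frac\pi{8d\chi\Theta\beta}.
\]
Since $2\le g_l\le H_0$, it follows that $\tilde p_l(y)\le\tau$ for some $\tau=\tau(d,\Theta,\beta)<1$. If in addition $y\in\Gamma_{l+1}$, then $g_l\,b_i\cdot y\in2\pi\ZZ$ and $\tilde p_l(y)=0$. By \eqref{eq:sep}, this applies to every $y\in\Gamma_{l+1}\setminus\Gamma_l$.

\smallskip
\noindent\emph{3.\ step: condition (H2).} There is nothing to prove for an empty stage. Otherwise let $\tilde Q_j$ be the product of the $\tilde p_l$ of stage $j$. It vanishes on $\Gamma_{[j+1]}\setminus\Gamma_{[j]}$ and is Lipschitz for $|\cdot|_{j+1}$ with a constant $C'=C'(d,\Theta,\beta)$. So $\tilde Q_j(x+\omega)\le C'|x|_{j+1}$ for every nonzero class $\omega$.

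Call $\omega$ \emph{far} if $\dist_{j+1}(x+\omega,\Gamma_{[j]})\ge1/(4\Theta)$. Then also $\tilde Q_j(x+\omega)\le\tilde p_{l_j}(x+\omega)\le\tau$. The far classes contribute at most
\[
H_0(1+\beta)^r\tau^{2n-r}(C')^r|x|_{j+1}^r
\]
to the sum in (H2). Choose $n$ so that this is at most $|x|_{j+1}^r$. By \eqref{eq:sep}, at most one nonzero class is not far, and if there is one, then $|x|_{j+1}\ge3/(4\Theta)$. It contributes at most $2^r\le(3\Theta)^r|x|_{j+1}^r$. Thus (H2) holds.
\end{proof}

\section{Grid transfer operators from univariate subdivision}\label{sec:uni}

The masks just constructed may be large. If we are free to choose the lattices, short univariate masks suffice.

Let $\mathbf p$ be a real finite mask on $\ZZ$ of arity $g\ge2$, with normalized symbol $p=\hat{\mathbf p}/g$ and $p(0)=1$. Its refinable function is the compactly supported distribution $\phi$ with $\hat\phi(\xi)=\prod_{k\ge1}p(g^{-k}\xi)$.

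\begin{definition}\label{d:alg}
Let $\beta>1$, $t_0=\max_{[-1,1]^d}F$ and $t_j=\beta^{-j}t_0$. The \emph{adapted hierarchy} starts from $\Lambda_0=\ZZ^d$. Stage $j=0,1,\dots$ is built as follows.
\begin{enumerate}
\item Choose a basis $b_1,\dots,b_d$ of the current lattice that is reduced for $|\cdot|_{j+1}^*$.
\item As long as some basis vector has $|b_i|_{j+1}^*<1$, pick one, give the current level $l$ the symbol $p_l(x)=p(b_i\cdot x)$, and obtain a basis of $\Lambda_{l+1}$ by replacing $b_i$ with $gb_i$.
\end{enumerate}
\end{definition}

Thus every level is a semicoarsening by the factor $g$, and $S_l$ applies the univariate rule along the lattice lines of direction $b_i$. Conditions (i) and (ii) below are the zero conditions and the simplified Cohen condition used in \cite{CDRT1}.

\begin{theorem}\label{t:uni}
Let $m,\kappa\ge1$. Suppose that, for an integer $n>m/2$ and a real $s>m/2$,
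\begin{enumerate}
\item[(i)] $p$ vanishes to order at least $n$ at $2\pi k/g$, $k=1,\dots,g-1$,
\item[(ii)] $p$ has no zero in $[-\pi/g,\pi/g]$,
\item[(iii)] $\phi$ belongs to the Sobolev space $H^s(\RR)$.
\end{enumerate}
Then there is $\beta$ such that, for every $f\in\mathcal C(m,\kappa)$, the adapted hierarchy is locally optimal. The number $\beta$ and all constants depend only on $d,m,\kappa,n,s$ and the univariate scheme.
\end{theorem}

\begin{proof}
We verify the hypotheses of Theorem \ref{t:suff} with $r=2\min\{n,s\}$ and $R=\pi d\chi$. We may assume that $\eta\le\frac12$.

\smallskip
\noindent\emph{1.\ step: conditions (H1) and (H3).} Let $(b_i)$ be the basis at the start of stage $j$, and let $w_i=g^{a_i}b_i$ be the basis at its end. Rescaling the basis vectors preserves reducedness, and $|w_i|_{j+1}^*\ge1$. So the dual basis satisfies $|w_i'|_{j+1}\le\chi$, and \eqref{eq:round} gives (H1) for $j+1$. For $j=0$, (H1) follows from $[-1,1]^d\subset K_{t_0}$.

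By \eqref{eq:transfer}, nonzero vectors of $\Lambda_{[j]}$ have $|v|_j^*\ge\pi/R$. Since $|v|_j^*\to0$ for fixed $v$, we get $l_j\to\infty$. Let $I=\{i:a_i\ge1\}$. For $i\in I$ we have $|w_i|_{j+1}^*\le g$ and $|b_i|^*_{j+1}\ge\pi/(R\beta)$, so $g^{a_i}\le gR\beta/\pi$. Condition (H3) follows.

\smallskip
\noindent\emph{2.\ step: univariate estimates.} The constants in the rest of the proof do not depend on $\beta$. Put $p^{(a)}(\xi)=\prod_{k=1}^ap(g^{-k}\xi)$. Then $|p^{(a)}(\xi)|\le e^{C|\xi|}$. By (ii), $\hat\phi$ has no zero in $[-\pi,\pi]$. As $\hat\phi(\xi)=p^{(a)}(\xi)\hat\phi(g^{-a}\xi)$, we get
\begin{equation}\label{eq:cohen}
|p^{(a)}(\xi)|\le C|\hat\phi(\xi)|\qquad\text{for }|\xi|\le g^a\pi .
\end{equation}
By (i), $\hat\phi$ vanishes to order at least $n$ at $2\pi k$ for every integer $k\neq0$. Let $J_k=2\pi k+[-gR,gR]$. For $|\xi|\le gR$, Taylor's formula and the Sobolev inequality on $J_k$ give
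\[
|\hat\phi(\xi+2\pi k)|^2\le|\xi|^{2n}\max_{J_k}|\hat\phi^{(n)}|^2\le C|\xi|^{2n}\int_{J_k}\big(|\hat\phi^{(n)}|^2+|\hat\phi^{(n+1)}|^2\big).
\]
Since $\phi$ has compact support, its products with polynomials lie in $H^s(\RR)$. Using $r\le2s$ and $r\le2n$, we conclude that
\begin{equation}\label{eq:T}
T(\xi):=\sum_{k\ne0}|k|^r|\hat\phi(\xi+2\pi k)|^2\le C|\xi|^r\qquad\text{for }|\xi|\le gR .
\end{equation}

\smallskip
\noindent\emph{3.\ step: condition (H2).} Let $|x|_{j+1}\le R$ and $\xi_i=w_i\cdot x$. Then
\[
Q_j(x)=\prod_{i\in I}p^{(a_i)}(\xi_i),\qquad|\xi_i|\le g|x|_{j+1}\quad(i\in I).
\]
This gives $|Q_j(x)|\le1+C|x|_{j+1}$. The classes of $\Gamma_{[j+1]}/\Gamma_{[j]}$ are represented by $\omega=2\pi\sum_{i\in I}k_iw_i'$, where $k_i$ runs through the residues modulo $g^{a_i}$. Represent the zero residue by $k_i=0$, and each other residue by an integer $k_i\neq0$ with $|\xi_i+2\pi k_i|\le g^{a_i}\pi$. We have
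\[
1+|x+\omega|_{j+1}\le1+R+2\pi\chi\sum_{i\in I}|k_i|\le C\prod_{k_i\ne0}|k_i| .
\]
Group the nonzero classes according to the set $J=\{i:k_i\ne0\}$. By \eqref{eq:cohen} and \eqref{eq:T}, the sum in (H2) is at most
\[
C\sum_{\emptyset\ne J\subset I}\ \prod_{i\in J}T(\xi_i)\le C|x|_{j+1}^r .
\]
So (H2) holds with $B$ independent of $\beta$, and we may take any fixed $\beta\ge\beta_0$.
\end{proof}

\begin{example}\label{ex:bspline}
The B-spline scheme of degree $n-1$ and any arity satisfies (i) and (ii), and its refinable function lies in $H^s(\RR)$ for $s<n-\frac12$. Hence every B-spline scheme of degree at least $m/2$ can be used in Theorem \ref{t:uni}. In particular, by Theorem \ref{t:main} (i), every symbol of convex type has a chain satisfying \eqref{eq:crit}. The binary and ternary pseudo-splines of \cite[Section 4]{CDRT1} satisfy (ii), so they can be used whenever the order of their zero conditions and their Sobolev exponent exceed $m/2$.
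\end{example}

\section{Examples}\label{sec:ex}

\subsection{Anisotropic problems of arbitrary order}

Let $\mu\ge1$ be an integer, and let $G$ be an even convex polynomial on $\RR^d$ of degree at most $2\mu$ that vanishes exactly at $0$. The Galerkin discretization of $G(-\ii\nabla)$ by the integer shifts of the tensor product B-spline of degree $\mu$ has the symbol
\begin{equation}\label{eq:gal}
f(x)=\sum_{k\in\ZZ^d}G(x+2\pi k)\prod_{i=1}^d\Big(\frac{\sin(x_i/2)}{x_i/2+\pi k_i}\Big)^{2\mu+2}.
\end{equation}
It has at most $(2\mu+1)^d$ nonzero Fourier coefficients. Mesh sizes can be absorbed into $G$. The case $\mu=1$, $G(x)=x^TDx$ is the multilinear finite element discretization of $-\nabla\cdot D\nabla$. Central differences for the same operator give
\begin{equation}\label{eq:fd}
f(x)=\sum_iD_{ii}(2-2\cos x_i)+\sum_{i\ne k}D_{ik}\sin x_i\sin x_k .
\end{equation}

\begin{proposition}\label{p:ex}
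The symbol \eqref{eq:gal} belongs to $\mathcal C(2\mu+2,\kappa)$, with $\kappa$ depending only on $d$ and $\mu$, and with
\[
F(x)=G(x)+\sum_{i=1}^dG(e_i)\,x_i^{2\mu+2},
\]
where $e_i$ are the unit vectors. The same holds for \eqref{eq:fd}, with $\mu=1$ and $G(x)=x^TDx$.
\end{proposition}

\begin{proof}
All constants depend only on $d$ and $\mu$. The polynomial $\lambda\mapsto G(\lambda x)$ is bounded by $G(x)$ on $[-1,1]$, so $G(\lambda x)\le C\lambda^{2\mu}G(x)$ for $\lambda\ge1$. This gives the growth condition for $F$. With convexity, it also gives $G(x+y)\le C(G(x)+G(y))$ and
\begin{equation}\label{eq:G}
G(x+2\pi k)\le C\Big(G(x)+\sum_i|k_i|^{2\mu}G(e_i)\Big),\qquad x\in\RR^d,\ k\in\ZZ^d .
\end{equation}
Let $x\in[-\pi,\pi]^d$. For $y=x+2\pi k$ we have $|x_i|\le|y_i|$ and $|k_i|\le|y_i|$. Applying \eqref{eq:G} to $y$ and $-k$ gives $F(x)\le CF(y)$. So it suffices to compare $f$ with $F$ on $[-\pi,\pi]^d$.

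There the product in \eqref{eq:gal} is comparable to $\prod_{k_i\ne0}|x_i/k_i|^{2\mu+2}$. Summing \eqref{eq:G} gives $f\le CF$. The terms $k=0$ and $k=e_i$, together with $G(e_i)\le C(G(x)+G(x+2\pi e_i))$, give $F\le Cf$.

The symbol \eqref{eq:fd} equals $G(\sin x)+\sum_iD_{ii}(1-\cos x_i)^2$, with the sine taken componentwise. The claim follows from $G(x-\sin x)\le C\sum_iD_{ii}x_i^4$ on $[-\pi,\pi]^d$.
\end{proof}

Theorem \ref{t:uni} and Example \ref{ex:bspline} now give the following result.

\begin{corollary}\label{c:robust}
Fix $d$, $\mu$ and a B-spline scheme of degree at least $\mu+1$. For a suitable $\beta$, the adapted hierarchy is locally optimal for all symbols \eqref{eq:gal}, with constants independent of $G$. In particular, for multilinear elements and for \eqref{eq:fd}, the binary mask $\frac18\{1,4,6,4,1\}$ gives $\|E\|_A\le q(d)<1$ at a cost of at most $C(d)\,\#\Omega$ operations per cycle, for every positive definite $D$ and every convex grid $\Omega$.
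\end{corollary}

For diffusion problems, $K_t$ lies between the ellipsoid
\[
x^T\big(D/t+\diag(D_{ii}/t)^{1/2}\big)x\le1
\]
and its dilate by $\sqrt{d+1}$. After enlarging $\chi$, the bases in Definition \ref{d:alg} can thus be found by reducing an explicit $d\times d$ quadratic form. Note that $m=4$ although the differential operator has order two. In weakly coupled directions that are not aligned with the grid, the fourth order discretization error governs the symbol.

\subsection{Standard coarsening}

We use the following consequence of Minkowski's second theorem \cite{Cassels}.
\begin{itemize}
\item[(M)] If a symmetric convex body $K$ contains no nonzero point of a lattice $\Gamma$ and $\vol K\ge c\det\Gamma$, then $(d\,2^d/c)K+\Gamma=\RR^d$.
\end{itemize}
Indeed, all successive minima are at least $1$ and their product is at most $2^d/c$.

\begin{corollary}\label{c:dioph}
Let $d,g\ge2$, $\Lambda_l=g^l\ZZ^d$, and let $a\in\RR^d$ be a unit vector. For $0<\varepsilon\le1$, let $f_\varepsilon$ be the multilinear element or central difference symbol for $D=aa^T+\varepsilon I$. The following are equivalent.
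\begin{enumerate}
\item[(i)] There are $L$ and $q<1$ such that, for each $\varepsilon$, some masks make $(\Lambda_l)$ an $L$-local hierarchy with rate $q$ for $f_\varepsilon$.
\item[(ii)] $\inf_{k\in\ZZ^d\setminus\{0\}}|a\cdot k|\,|k|^{d-1}>0$, where $|\cdot|$ is the Euclidean norm.
\end{enumerate}
In this case the hierarchies can be chosen locally optimal, uniformly in $\varepsilon$.
\end{corollary}

\begin{proof}
By Theorem \ref{t:main} and Proposition \ref{p:ex}, we must show that (ii) is equivalent to \eqref{eq:crit} with $\Theta$ independent of $\varepsilon$. If some $a_i=0$, then $\sigma_1\le F(2\pi e_i/g)=O(\varepsilon)$ and $\rho_0\ge\pi^4$, so both conditions fail. Otherwise, at the price of constants depending on $a$, we may take
\[
F(x)=(a\cdot x)^2+\varepsilon|x|^2+|x|^4 .
\]
Put $w=\min\{t^{1/4},(t/\varepsilon)^{1/2}\}$. The set $\{|a\cdot x|\le t^{1/2},\ |x|\le w\}$ lies between $K_t$ and $\sqrt3K_t$. So $\vol K_t\le Ct^{(d+1)/4}$ for all $t$, and $\vol K_t$ is comparable to $t^{1/2}w^{d-1}$ for $t\le1$.

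Assume (ii), and let $c\in(0,1]$ be smaller than the infimum. Given $l$, choose $t\le1$ with $t^{1/2}w^{d-1}=cg^{-ld}$. A nonzero point $2\pi g^{-l}k\in K_t$ would satisfy $|a\cdot k||k|^{d-1}\le c$. Hence $K_t\cap\Gamma_l=\{0\}$. Since $g\Gamma_{l+1}=\Gamma_l$, this gives $\sigma_{l+1}\ge g^{-4}t$. By (M), $\rho_l\le Ct$. Thus \eqref{eq:crit} holds.

Conversely, assume \eqref{eq:crit}. The $\Gamma_l$-translates of $K_{\rho_l}$ cover $\RR^d$, so $\vol K_{\rho_l}\ge g^{-ld}$. With $X=g^{l/(d+1)}$ and $l\ge1$, we obtain $\sigma_l\ge\rho_l/\Theta\ge cX^{-4d}$. Evaluate $F$ at $2\pi g^{-l}k$ and let $\varepsilon\to0$. For some $c'\in(0,1]$, this gives
\[
X^{2d-2}(a\cdot k)^2+(|k|/X)^4\ge c'\qquad\text{for }k\in\ZZ^d\setminus g^l\ZZ^d .
\]
Given $k\ne0$, take the least $l$ with $(|k|/X)^4\le c'/2$. Then $|k|<X\le C|k|$, so $l\ge1$ and $k\notin g^l\ZZ^d$, and (ii) follows.
\end{proof}

For $a=(\cos\vartheta,\sin\vartheta)$, condition (ii) says that $\tan\vartheta$ is irrational with bounded partial quotients. This holds for quadratic irrationals such as $\tan(\pi/6)$ and $\tan(\pi/8)$, but only on a set of measure zero. If no $a_i$ vanishes, each single ratio $\rho_l/\sigma_{l+1}$ stays bounded as $\varepsilon\to0$. The obstruction then appears only as the number of levels grows.

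\subsection{General dilation matrices}

\begin{corollary}\label{c:dil}
Let $f$ be of convex type with $F(x)=|x|^m$, and let $\Lambda_l=M^l\ZZ^d$ for an integer matrix $M$ with $|\det M|\ge2$. There are masks making this chain a local hierarchy with a rate $q<1$ if and only if every monic irreducible factor $h\in\ZZ[z]$ of the characteristic polynomial of $M$ satisfies
\[
|h(0)|^{1/\deg h}=|\det M|^{1/d}.
\]
In this case the hierarchy can be chosen locally optimal.
\end{corollary}

\begin{proof}
Put $\delta=|\det M|^{1/d}$, $\delta_h=|h(0)|^{1/\deg h}$ and $Y=M^T$, so that $\Gamma_l=2\pi Y^{-l}\ZZ^d$. By comparing volumes, $\rho_l\ge c\delta^{-lm}$. By Minkowski's first theorem, for large $l$ a shortest nonzero vector of $\Gamma_l$ lies outside $\Gamma_0$ and so has length $\sigma_l^{1/m}$. Together with (M), this shows that \eqref{eq:crit} is equivalent to
\begin{equation}\label{eq:short}
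|Y^{-l}k|\ge c\,\delta^{-l}\qquad\text{for all }l\ge0,\ k\in\ZZ^d\setminus\{0\}.
\end{equation}

The number $\delta$ is a weighted geometric mean of the $\delta_h$. If these are not all equal, then $\delta_h>\delta$ for some $h$. A nonzero rational vector in $\ker h(Y)$ generates a rational invariant subspace $V$ on which $Y$ has characteristic polynomial $h$. By Minkowski's first theorem in $V$, the set $Y^{-l}(V\cap\ZZ^d)$ contains a nonzero vector of length $O(\delta_h^{-l})$. So \eqref{eq:short} fails.

Now let all $\delta_h=\delta$. Choose a maximal flag $0=V_0\subset V_1\subset\cdots$ of rational invariant subspaces. For $k\in\ZZ^d\setminus\{0\}$, let $V_i$ be the first one containing $k$, and let $\bar k\ne0$ be the image of $k$ in $V_i/V_{i-1}$. In a basis of the image of $V_i\cap\ZZ^d$, the map $Y$ acts on this quotient as an integer matrix $\bar Y$ with an irreducible characteristic polynomial $h$, of degree $e$ say. The form $\mathcal N(y)=\det(y,\bar Yy,\dots,\bar Y^{e-1}y)$ is homogeneous of degree $e$, and $\mathcal N(\bar k)$ is a nonzero integer by irreducibility. Hence
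\[
|Y^{-l}k|^e\ge c\,|\mathcal N(\bar Y^{-l}\bar k)|=c\,|h(0)|^{-l}|\mathcal N(\bar k)|\ge c\,\delta^{-le},
\]
which is \eqref{eq:short}. Theorem \ref{t:main} completes the proof.
\end{proof}

Isotropy of the dilation matrix is therefore not necessary. The matrix $\left(\begin{smallmatrix}3&1\\1&2\end{smallmatrix}\right)$, with eigenvalues $(5\pm\sqrt5)/2$, is admissible for the Laplacian because its characteristic polynomial is irreducible. The matrix $\diag(2,3)$, used on all levels, is not.

\section{Conclusions}\label{sec:concl}

For symbols of convex type, condition \eqref{eq:intro} decides whether a chain of lattices carries a uniformly convergent V-cycle with point Gauss--Seidel smoothing and local subdivision masks. Lattice reduction always produces such a chain, and univariate B-spline rules then suffice as grid transfer operators.

The results concern Toeplitz matrices on convex grids and symbols with a single zero modulo $2\pi\ZZ^d$. The negative statements do not exclude block smoothers, other cycles, or basis functions whose overlap grows with the level. The constants in our proofs, in particular the stage ratio $\beta$, are large, and we have not tested the method numerically. Two natural questions remain: whether Theorem \ref{t:uni} holds when the basis is reduced after every level, and whether the construction can be localized to slowly varying coefficients.

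\end{document}
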